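\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability and strong consistency for multitype pairwise interaction point processes whose types are not observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One realization of a stationary multitype point process with isotropic pair potentials is observed in $\R^d$, $d\ge2$, but the types of the points are not. We prove that, for soft-core potentials of finite range, the positions alone determine the number of types, their activities and the whole matrix of pair potentials. No rank, genericity or mixing condition is needed. We deduce a strongly consistent non-parametric estimator which uses neither the number of types nor the range. Under an explicit generic condition, a kernel-type estimator converges uniformly at the rate of one-dimensional density estimation. Identifiability can fail with hard cores, and on the line with infinite range.
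\end{abstract}

\textbf{Keywords:} Non-parametric estimation, multitype Gibbs point process, hidden marks, identifiability, strong consistency, graph homomorphisms.

\section{Introduction}

The pair potential of a Gibbs point process says at which distances, and how strongly, points attract or repel one another. Many of the patterns to which such models are fitted are mixtures. A forest has several species of trees, a tissue several kinds of cells, a colloid several kinds of particles. The natural model has one potential for each pair of species. An aerial photograph or a micrograph, however, often gives only the positions. The observed process is then in general neither pairwise nor of finite range, and a single potential fitted to it need not be the potential of any pair of species.

In this paper we show that the positions are nevertheless enough. For soft-core interactions of finite range in dimension $d\ge2$, one realization without types determines the entire mixture, up to the names of the species. This holds at all activities and in every stationary Gibbs state. The species may be exchanged by symmetries, the interaction matrices may have low rank, and two species may differ only at distances far below the range.

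For one species, non-parametric estimation of the potential goes back to Diggle et al.\ \cite{DGS}. Morsli \cite{Morsli} proposed a kernel-type estimator built on pairs of points with no other neighbour, and Ba et al.\ \cite{BCC} developed a series estimator based on the pseudolikelihood. Recovering the potential from correlation functions is Henderson's problem (Henderson \cite{Henderson}, Frommer et al.\ \cite{FHJ,FKT}). Multitype Gibbs models are usually fitted with observed types (Rajala et al.\ \cite{RMO}, Flint et al.\ \cite{Flint}), and we know of no earlier identifiability theorem for them with hidden types. For other latent structure models such theorems generally assume a rank or genericity condition (Allman et al.\ \cite{AMR}, Gassiat et al.\ \cite{GCR}).

Our starting point is the isolation device of \cite{Morsli}, which still works when the types are hidden. The frequency of an isolated cluster is proportional to its Boltzmann weight summed over the types of its points. This sum is a weighted graph homomorphism number. Lov\'asz \cite{Lovasz} proved that the homomorphism numbers from \emph{all} graphs determine a twin-free weighted graph; see also Cai and Govorov \cite{CG}. For restricted families this can fail, as it does for planar graphs (Man\v{c}inska and Roberson \cite{MR}) and graphs of bounded degree (Roberson \cite{Roberson}). Here only Euclidean configurations are available. Two of them cannot be glued along common points without creating new interactions, so the usual proofs do not apply. We borrow reflection positivity (Freedman et al.\ \cite{FLS}) and independence of characters (as in \cite{CG}), and replace gluing by a geometric induction over the distances at which species become distinguishable.

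Section \ref{notation} fixes the notation. Section \ref{examples} gives examples and counterexamples. Section \ref{results} states the main results. Identifiability is proved in Section \ref{ident}. Strong consistency and rates are the subject of Section \ref{strong}.

\section{Basic notation and definitions}\label{notation}

A \emph{mixture} $M=(S,\beta,\gamma)$ consists of a finite non-empty set $S$ of species, activities $\beta_a>0$, and pair potentials $\gamma_{ab}=\gamma_{ba}$ on $(0,\infty)$, for $a,b\in S$. The interaction functions are $\varPhi_{ab}=\exp(-\gamma_{ab})$. Unless stated otherwise we assume the following.

\medskip
\textbf{Condition $\mathcal S$:} Each $\gamma_{ab}$ is real-valued and left-continuous on $(0,\infty)$, and there is $R<\infty$ such that $\gamma_{ab}(r)=0$ for $r>R$.
\medskip

The potentials may jump, change sign, and tend to $+\infty$ at the origin. Two species $a,b$ with $\gamma_{ac}=\gamma_{bc}$ for all $c$ are one species under two names, and we merge them by adding their activities. A mixture with no such pair is \emph{reduced}. Two mixtures are \emph{isomorphic} if a bijection between their species preserves $\beta$ and $\gamma$.

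A \emph{typing} of a finite set $x\subset\R^d$ is an element $a\in S^x$. Its weight and the \emph{cluster function} of $M$ are
\begin{equation}\label{t}
w(x,a)=\prod_{u\in x}\beta_{a_u}\prod_{\{u,v\}\subset x}\varPhi_{a_ua_v}(\|u-v\|),
\qquad t_M(x)=\sum_{a\in S^x}w(x,a),
\end{equation}
with $t_M(\emptyset)=1$. The mixture is \emph{stable} with constant $m$ if the second product in \eqref{t} is always at most $e^{m|x|}$.

For a stable mixture, a Gibbs process is a marked point process with Papangelou conditional intensity
\[
\lambda\big((u,a),\mathbf x\big)=\beta_a\exp\Big(-\sum_{(v,b)\in\mathbf x}\gamma_{ab}(\|u-v\|)\Big).
\]
Equivalently \cite{MW}, given the marked points outside a bounded set, those inside have a density proportional to $w$ times the interaction with the outside. We write $\bX$ for the set of \emph{positions} of any stationary Gibbs process of $M$. It is observed in $W_n=[-n,n]^d$. Neither uniqueness nor ergodicity is assumed.

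\section{Examples of mixtures}\label{examples}

Once reduced, the following models are covered by Theorems \ref{main} and \ref{cons}.
\begin{enumerate}
\item Multitype Strauss processes: $\varPhi_{ab}(r)=\theta_{ab}\in(0,1]$ for $r\le R_{ab}$, and $\varPhi_{ab}(r)=1$ otherwise. Their piecewise versions are also covered.
\item Continuum Potts models, in which only unlike species repel, through a bounded step potential. With equal activities all species play the same role, and there is a phase transition \cite{GH}.
\item Truncated Lennard-Jones mixtures, with $\epsilon_{ab},\sigma_{ab}>0$:
\[
\gamma_{ab}(r)=4\epsilon_{ab}\big((\sigma_{ab}/r)^{12}-(\sigma_{ab}/r)^6\big)\one\{r\le R\}.
\]
\end{enumerate}

In a bounded window with free boundary condition, the positions have a density proportional to $t_M$. Mixtures with the same cluster function are therefore indistinguishable there. The next result shows that this does happen outside Condition $\mathcal S$, and that clusters of bounded size do not suffice in general.

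\begin{proposition}\label{counter}
In each of the following cases there are two non-isomorphic reduced mixtures $M,M'$ with non-negative potentials.
\begin{enumerate}
\item[1)] For given $d$ and $m$, both are Strauss mixtures, and $t_M(x)=t_{M'}(x)$ whenever $|x|\le m$.
\item[2)] For given $d$, both are Strauss mixtures with a hard core, and $t_M=t_{M'}$.
\item[3)] For $d=1$, the potentials are finite and analytic on $(0,\infty)$ and decay exponentially, and $t_M=t_{M'}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put the signed mass $(-1)^i\binom{m+1}{i}$ at $(i+1)/(m+3)$, for $0\le i\le m+1$. The positive and negative parts of this measure have the same moments up to order $m$. Each part defines a mixture whose species are its atoms $s$ and whose activities are their masses. Take $\varPhi_{ss'}(r)=(1+ss')/2$ for $r\le1$, and $1$ beyond. The cluster function is the integral of a polynomial whose degree in $s_u$ is the number of neighbours of $u$. So $t_M(x)=t_{M'}(x)$ if every point has at most $m$ neighbours. This gives 1). It gives 2) on adding the hard-core distance $1/2$ and taking $m=5^d$.

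The example for 3) is suggested by the vertex operators of Lepowsky and Wilson \cite{LW}. Let $\tau=\tanh^2$. Take species $(i,\sigma)\in\{1,2,3\}\times\{\pm1\}$ with activities $\beta_i$, and
$\varPhi_{(i,\sigma)(i',\sigma')}=\tau^{1+\sigma\sigma'\one\{i=i'\}}$. Then
\[
t_M(x)=\prod_{\{u,v\}\subset x}\tau(u-v)\sum_{x=x^1\sqcup x^2\sqcup x^3}\ \prod_i\beta_i^{|x^i|}U(x^i),
\]
where $U(x)=\sum_{\sigma\in\{\pm1\}^x}\prod_{\{u,v\}\subset x}\tau(u-v)^{\sigma_u\sigma_v}$. With $z_u=e^{2u}$ we have $\tau(u-v)=(z_u-z_v)^2/(z_u+z_v)^2$. As a function of $z_u$, $U(x)$ is rational and even, has poles only at the points $\pm z_v$, and tends to $2U(x\setminus u)$ at infinity.

The terms that are singular at $z_u=z_v$ have $\sigma_u=-\sigma_v$. They pair up into $\tau(u-v)^{-1}(G+1/G)$ times a term of $U(x\setminus\{u,v\})$, where $G$ is analytic and equals $1$ at $z_u=z_v$. Since $G+1/G=2+\mathcal O((z_u-z_v)^2)$, Liouville's theorem gives
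\[
U(x)=2U(x\setminus u)+\sum_{v\in x\setminus u}\psi(u-v)\,U(x\setminus\{u,v\}),\qquad \psi=2\tau+2/\tau-4.
\]
Thus $U$ is a sum over partial matchings, with weight $\psi$ for a pair and $2$ for an unmatched point. Hence $t_M$ depends on the activities only through $\sum\beta_i$ and $\sum\beta_i^2$. These agree for $(1,5,6)$ and $(2,3,7)$.
\end{proof}

\section{Main results}\label{results}

\begin{theorem}\label{main}
Let $d\ge2$, and let $M,M'$ be reduced mixtures satisfying Condition $\mathcal S$. If $t_M=t_{M'}$ almost everywhere on $(\R^d)^m$ for every $m$, then $M$ and $M'$ are isomorphic.
\end{theorem}

\begin{corollary}\label{singular}
Let $d\ge2$, and let $M,M'$ be stable, reduced and non-isomorphic mixtures satisfying Condition $\mathcal S$. Then the laws of the position processes $\bX$ and $\bX'$ are mutually singular.
\end{corollary}

To estimate $M$, let $\Theta_m$ be the set of mixtures with at most $m$ species, range at most $m$ and stability constant $m$, such that each $\varPhi_{ab}$ has total variation at most $m$ and
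\[
\frac1m\le\beta_a\le m,\qquad \gamma_{ab}(r)\le\frac{m}{\min(r,1)^m},\qquad
\sum_c\|\varPhi_{ac}-\varPhi_{a'c}\|_{1}\ge\frac1m\quad(a\ne a').
\]
Here $\|\cdot\|_1$ is the norm of $L^1(0,\infty)$. The increasing union $\Theta=\bigcup_m\Theta_m$ consists of the stable reduced mixtures with interaction functions of bounded variation and potentials bounded above by a multiple of a power of $1/r$.

For an integer $k\geq1$, tile $\R^d$ by cubes of side $3k$. The \emph{core} of a tile is its central cube of side $k$, which we identify with $\Lambda_k=[0,k)^d$. A tile is \emph{quiet} if all its points of $\bX$ lie in its core. Let $N_{n,k}$ be the number of quiet tiles contained in $W_n$, and $\widehat\mu_{n,k}$ the empirical law of the contents of their cores. Its theoretical counterpart is the probability measure
\[
\mu_k^M(f)=\frac1{Z_k}\sum_{m\ge0}\frac1{m!}\int_{\Lambda_k^m}f(x)\,t_M(x)\,\dd x .
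\]
Fix a countable algebra $(A_{k,i})_{i\ge1}$ generating the events on configurations in $\Lambda_k$. Say that $M\in\Theta_m$ \emph{fits at level $m$} if
\begin{equation}\label{fit}
\big|\widehat\mu_{n,k}(A_{k,i})-\mu_k^M(A_{k,i})\big|\le\Big(\frac{k+i+\log n}{N_{n,k}}\Big)^{1/2}
\end{equation}
for all $i\ge1$ and all $k\ge m$ with $N_{n,k}>0$. In the spirit of Donoho \cite{Donoho}, let $\widehat M_n$ be a mixture that fits at the smallest possible level. Only finitely many of the constraints \eqref{fit} are non-trivial, and there are none when $m>n$. So $\widehat M_n$ exists and can be chosen as a function of finitely many counts.

\begin{theorem}\label{cons}
Let $d\ge2$ and $M\in\Theta$. Almost surely, $\widehat M_n$ has $|S|$ species for all large $n$, and these can be named so that, for all $a,b\in S$,
\[
\widehat\beta_{n,a}\longrightarrow\beta_a\qquad\text{and}\qquad\|\widehat\varPhi_{n,ab}-\varPhi_{ab}\|_1\longrightarrow0 .
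\]
\end{theorem}

Under a generic condition, Theorem \ref{rate} in Section \ref{strong} gives an explicit kernel-type estimator with a uniform rate.

\begin{remark}
We prove no rate without that condition. Quiet tiles are rare at high density, so the estimators show what can be learned and are not tuned for practice. Identifiability remains open for finite range when $d=1$, and for infinite range when $d\ge2$.
\end{remark}

\section{Identifiability}\label{ident}

We show that the identity $t_M=t_{M'}$ survives when points near the boundary of a half-plane are given labels describing their species more and more precisely. Each refinement has three steps. The new labels are first created in a small square, up to an average over ways of naming them (Lemma \ref{seed}). The square is then widened to a half-strip (Lemma \ref{widen}). Finally the average is removed.

\subsection{Two elementary lemmas}

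\begin{lemma}\label{closure}
Let $F$ be a polynomial in left-continuous functions of the distances between $m$ points. If $F=0$ almost everywhere on an open set of $m$-tuples of distinct points, then $F=0$ on that set.
\end{lemma}
\begin{proof}
Every neighbourhood of a tuple contains a non-empty open set of tuples in which all the distances are strictly smaller. Pass to the limit through zeros of $F$ in these sets.
\end{proof}

Hence $t_M=t_{M'}$ everywhere in Theorem \ref{main}. Restricting to a plane, we assume $d=2$ in the rest of this section. The \emph{height} of $u=(u_1,u_2)$ is $u_2$.

Let $Z\subset\R^2$ be an open set or a finite union of segments, equipped with area or length, and let $L$ be a finite set. A \emph{probe} is a finite set $y\subset Z$ with labels $c_u\in L$. For a measurable $h:Z\times L\to\R$, write $h(y)=\sum_{u\in y}h(u,c_u)$, or $h(y,c)$ to display the labels. The next lemma is a form of Dedekind's independence of characters.

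\begin{lemma}\label{char}
Suppose that $\sum_{i=1}^n\alpha_ie^{-h_i(y)}=0$ for all probes avoiding a given null set. Then, for every $h$, the $\alpha_i$ with $h_i=h$ a.e.\ sum to zero.
\end{lemma}
\begin{proof}
Enlarge the null set so that, off it, the $h_i$ that equal $h$ a.e.\ equal $h$ exactly. For each other $i$ choose a labelled point $\zeta_i$ off the null set with $h_i(\zeta_i)\ne h(\zeta_i)$, all positions being distinct. The functional $f\mapsto\prod_i(e^{-f(\zeta_i)}-e^{-h_i(\zeta_i)})$ is a linear combination of functionals $f\mapsto e^{-f(y)}$. It vanishes at these $h_i$ and not at $h$.
\end{proof}

\subsection{Classes, frames and signatures}

The \emph{reach} of a non-zero, left-continuous, vector-valued function $\Delta$ with bounded support is $\sup\{r:\Delta(r)\ne0\}$. By left-continuity, $\Delta$ is non-zero on intervals below its reach and arbitrarily close to it. We use this repeatedly.

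For distinct species $a,b$ of one mixture, let $D(a,b)>0$ be the reach of $(\gamma_{ac}-\gamma_{bc})_c$, and put $D(a,a)=0$. Let $R_1>\dots>R_J$ be the positive values of $D$ in the two mixtures together, and put $R_0=\infty$, $R_{J+1}=0$. For $0\le j\le J$ the relation $D(a,b)\le R_{j+1}$ is an equivalence. Its classes are the \emph{$j$-classes}. Each mixture has one $0$-class, and its $J$-classes are its species. For $r>R_{j+1}$, $\gamma_{ab}(r)$ depends only on the $j$-classes of $a$ and $b$.

In a \emph{labelled configuration} $z$, some points carry a set of species as a label. Then $t_M(z)$ denotes the sum \eqref{t} over the typings that respect the labels. We prove the following statement by induction on $j$.

\medskip
\textbf{Property $H_j$:} There are $\delta>0$ and an identification of the $j$-classes of $M$ with those of $M'$ such that $t_M(z)=t_{M'}(z)$ for every finite $z\subset\{u_2>0\}$ in which some of the points of height less than $\delta$ are labelled by $j$-classes.
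\medskip

Property $H_0$ is the hypothesis. From now on, fix $1\le j\le J$ and assume $H_{j-1}$. Write
\[
\rho_+=R_{j-1},\qquad\rho=R_j,\qquad\rho_-=R_{j+1}.
\]
Call the $(j-1)$-classes \emph{colours}, and the $j$-classes simply \emph{classes}. The colours are common to both mixtures. We record two facts.
\begin{itemize}
\item[(F1)] For $r>\rho_-$, $\gamma_{ab}(r)$ depends only on the classes of $a$ and $b$. For $r>\rho$ it depends only on their colours, and it is the same in both mixtures. The last point follows from $H_{j-1}$ for one and two labelled points.
\item[(F2)] If $a,b$ are distinct classes of one mixture with the same colour, then $(\gamma_{ac}-\gamma_{bc})_c$ has reach exactly $\rho$.
\end{itemize}

By symmetry, suppose that $M$ has at least as many classes as $M'$. Let $C$ be the set of classes of $M$. A \emph{frame} is a colour-preserving injection $g$ of $C$ into the classes of $M$ or into those of $M'$. It is necessarily a bijection, and the identity is an example. Put $\eps_g=1$ in the first case and $\eps_g=-1$ in the second. Suppose that the labels of $z$ are colours or elements of $C$. Then $t^g(z)>0$ is computed in the mixture of $g$, reading each label $c\in C$ as $g(c)$.

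Let $\cZ(\ell,\delta)$ be the set of labelled configurations in the quadrant $(0,\infty)^2$ in which colour labels occur only at heights less than $\delta$, labels from $C$ occur only in $(0,\ell)\times(0,\delta)$, and every element of $C$ occurs. Unlabelled points may lie anywhere in the quadrant.

\medskip
\textbf{Property $\cB(\ell,\delta)$:} There are weights $p_g\ge0$, not all zero, such that $\sum_g\eps_gp_gt^g(z)=0$ for all $z\in\cZ(\ell,\delta)$.
\medskip

By compactness of the simplex, it is enough to find such weights for each finite subset of $\cZ(\ell,\delta)$.

A \emph{state} on a finite set $x$ is a pair $\omega=(g,a)$, where $g$ is a frame and $a$ is a typing of $x$ in the mixture of $g$. Its weight is $w(\omega)=w(x,a)$. Its \emph{field}, at points farther than $\rho_-$ from $x$, is
\[
h_\omega(u,c)=\sum_{v\in x}\gamma_{g(c),a_v}(\|u-v\|),\qquad c\in C .
\]
The \emph{signature} of a class $a$ in the frame $g$ consists of the colour of $a$ and the germ of $(\gamma_{g(c),a}(r))_{c\in C}$ as $r\uparrow\rho$. A species has the signature of its class. By (F2), distinct classes have distinct signatures in a given frame. By (F1) and the definition of the colours, we also have the following.
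\begin{itemize}
\item[(F3)] Suppose that the signature of $a$ in $g$ differs from that of $a'$ in $g'$. Then $(\gamma_{g(c),a}-\gamma_{g'(c),a'})_c$, each term being taken in its own mixture, has reach $\rho$ if $a,a'$ have the same colour, and at least $\rho_+$ otherwise.
\end{itemize}

Signatures can serve as new labels. Given weights $p\ge0$, not all zero, choose $g_0$ with $p_{g_0}>0$, and let $s_c$ be the signature of $g_0(c)$ in $g_0$. Let $z$ be a labelled configuration in which every element of $C$ occurs. Let $E_p(z)$ be the set of states on its points that respect its colour labels and have signature $s_c$ at each point labelled $c$. Then
\begin{equation}\label{relabel}
\sum_{\omega=(g,a)\in E_p(z)}\eps_gp_gw(\omega)=\sum_g\eps_g\widetilde p_g\,t^g(z),
\end{equation}
with weights $\widetilde p\ge0$, not all zero, that do not depend on $z$. Indeed, $g$ contributes to the left side only if each $s_c$ is the signature in $g$ of some class $\widetilde g(c)$. In that case $\widetilde g$ is a frame of the same mixture, and the contribution is $\eps_gp_gt^{\widetilde g}(z)$. The frame $g_0$ does contribute.

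\subsection{Labels in a small square}

After a translation, $H_{j-1}$ applies to configurations in $\{u_2>-\delta\}$ with colour labels in the \emph{strip} $\{|u_2|<\delta\}$. Put $\rho_*=\max(\rho_-,\rho/2)$, and decrease $\delta$ so that $\delta<\rho-\rho_*$. A \emph{coloured} configuration is a finite subset of the strip all of whose points have colour labels. \emph{Truncated} weights and interactions are those computed with the potentials $\gamma_{ab}(r)\one\{r\le\rho\}$.

A \emph{column} $y$ is a finite, possibly empty, set of points of the strip on a specified vertical line. Let $\Omega(y)$ be the set of assignments of classes to its points, taken as a disjoint union over the two mixtures. For $a\in\Omega(y)$ we use the following notation:
\begin{itemize}
\item $e_a$ is the corresponding basis vector of $\R^{\Omega(y)}$;
\item $w_y(a)>0$ is the total truncated weight of the typings that respect $a$;
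\item $h^\circ_a(u,c)$ is the truncated energy between $(y,a)$ and a point $u$ of class $c$ in the same mixture, where $u$ is farther than $\rho_-$ from $y$.
\end{itemize}
The last two notations are also used for sets that are not columns. For a colouring $\chi$ of $y$, $\one_\chi$ denotes multiplication by the indicator of the assignments with these colours.

Let $z$ be a coloured configuration lying more than $\rho_*$ to the left of the line of $y$. Let $m_{z,y}(a)$ be the total truncated weight of the typings of $z\cup y$ that respect the colours on $z$ and the classes $a$ on $y$. Define
\[
\cV(y)=\operatorname{span}\{\one_\chi m_{z,y}:z,\chi\}\subset\R^{\Omega(y)} .
\]
Taking $z=\emptyset$ shows that $w_y\in\cV(y)$. Let $\Pi_y$ be the orthogonal projection onto $\cV(y)$ for the inner product $\sum_a\mu(a)\nu(a)/w_y(a)$. It commutes with each $\one_\chi$ and is unchanged by horizontal translation of $y$.

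Now let $y'$ be a column more than $\rho_*$ to the right of $y$. Let $z$ be a coloured configuration between them, possibly empty, at horizontal distance more than $\rho_*$ from both. Let $\Gamma(a',a)$ be the total truncated weight of the typings of $y\cup z\cup y'$ that respect $a$, the colours of $z$, and $a'$. It is zero if $a,a'$ belong to different mixtures. The associated \emph{link} is the operator
\[
(T\mu)(a')=\sum_a\Gamma(a',a)\,\mu(a)/w_y(a).
\]
Since $2\rho_*\ge\rho$, a configuration $z_0$ more than $\rho_*$ to the left of $y$ has no truncated interaction with $z\cup y'$. Therefore
\begin{equation}\label{concat}
T\one_\chi m_{z_0,y}=m_{z_0\cup(y,\chi)\cup z,\;y'},
\end{equation}
and $T\cV(y)\subset\cV(y')$. The adjoint of $T$ is the link from $y'$ to $y$ obtained by reflection in a vertical line, so it maps $\cV(y')$ into $\cV(y)$. It follows that
\begin{equation}\label{commute}
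T\,\Pi_y=\Pi_{y'}T .
\end{equation}

Call a column \emph{short} if its heights lie in $(-\delta/10,\delta/10)$. The next lemma says that the hidden classes of a short column may be permuted, erased and copied.

\begin{lemma}\label{copy}
Let $y,\widetilde y$ be short columns and $\sigma:\widetilde y\to y$ any map. Define $A_\sigma e_a=e_{a\circ\sigma}$. Then $A_\sigma\Pi_y=\Pi_{\widetilde y}A_\sigma$.
\end{lemma}

\begin{proof}
Place both columns on the axis $u_1=0$. For $|s|<\delta/10$ and $0<m\le\delta/4$, consider the horizontal segment
\[
Z(s,m)=\{(\xi,s):\sqrt{\rho^2-m^2}<\xi<\rho\}.
\]
The \emph{offset} of a point $v$ of the axis is $|v_2-s|$. If the offset is at least $m$, every point of the segment is farther than $\rho$ from $v$. Otherwise we say that the segment \emph{sees} $v$. The part of it within distance $\rho$ of $v$ then ends at $\xi=\sqrt{\rho^2-|v_2-s|^2}$.

We first prove the lemma when there is a finite union $Z$ of such segments with two properties:
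\begin{itemize}
\item[(i)] $h^\circ_a=h^\circ_{a\circ\sigma}$ on $Z$ for every $a\in\Omega(y)$;
\item[(ii)] every point of $\widetilde y$ is seen by some segment, and the points of $\widetilde y$ seen by any one segment have distinct offsets.
\end{itemize}
Two distinct assignments on $\widetilde y$, in the same mixture and with the same colours, then have truncated fields that differ on a set of positive length in $Z$. To see this, take a segment that sees a point where they differ, take the point of disagreement with the smallest offset, and use (F2).

Let $z\subset Z$ be finite. Take a vertical line whose abscissa is slightly less than $\rho+\sqrt{\rho^2-\delta^2/16}$. Both this line and the axis are at horizontal distance more than $\rho_*$ from $z$. The discs of radius $\rho$ around the points of $z$ cut the line in chords contained in the strip. Excluding finitely many abscissae, the lower ends of the chords are distinct. Two distinct assignments on $z$, in the same mixture and with the same colours, thus have truncated fields that differ on a set of positive length on this line. This follows from (F2) at the lowest end belonging to a point of disagreement.

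Colour $z$, and let $\widetilde T$ be the link from $\widetilde y$ through $z$ to a column $y'$ on that line. Within each mixture,
\[
(\widetilde T\nu)(a')=w_{y'}(a')\sum_b e^{-h_b^\circ(y',a')}\,w_z(b)\sum_{\widetilde a}\nu(\widetilde a)\,e^{-h^\circ_{\widetilde a}(z,b)},
\]
where $b$ runs over the assignments on $z$ with the chosen colours. Suppose that $\nu$ is supported on one colouring of $\widetilde y$ and is annihilated by all these links. Lemma \ref{char} on the vertical line shows that every inner sum vanishes. Lemma \ref{char} on $Z$ then gives $\nu=0$.

By (i), the link from $y$ through $z$ to $y'$ is $T=\widetilde TA_\sigma$. Hence, by \eqref{commute},
\[
\widetilde T(A_\sigma\Pi_y-\Pi_{\widetilde y}A_\sigma)=T\Pi_y-\Pi_{y'}T=0 .
\]
Applying this to vectors supported on one colouring of $y$ proves the lemma under (i) and (ii). We now verify these properties for three operations.

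\emph{Moving a point} from height $s_1$ to height $s_2$. Take $Z=Z((s_1+s_2)/2,\delta/4)$. It lies on the perpendicular bisector, so (i) holds. Property (ii) holds for all but finitely many $s_2$. The bijections satisfying the lemma are closed under composition and inversion. Passing through generic intermediate heights, we obtain the lemma for all bijections. So we may place the points of a short column as we please.

\emph{Erasing a point.} Give all points positive heights, the point to be erased being the highest, at height $m$. Take $Z=Z(0,m)$.

\emph{Doubling the column.} Put $s=\delta/40$ and give $y$ heights in $(-s/2,s/2)$. Let $\widetilde y$ be the union of its mirror images in the lines $u_2=s$ and $u_2=-s$. Take $Z=Z(s,2s)\cup Z(-s,2s)$. Each segment sees just one image, with the same offsets as $y$.

Every $A_\sigma$ is a composition of these operations.
\end{proof}

\begin{lemma}\label{frames}
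There are weights $p_g>0$ such that $\sum_gp_ge_{g\circ c}\in\cV(y)$ for every short column $y$ and every $c:y\to C$.
\end{lemma}
\begin{proof}
Take a short column $y_0$ whose points are indexed by $C$, so that frames are elements of $\Omega(y_0)$. For $i\ne i'$, the vectors supported on $\{a_i=a_{i'}\}$ form the range of some $A_\sigma$. By Lemma \ref{copy} this subspace is invariant under $\Pi_{y_0}$. Being self-adjoint, $\Pi_{y_0}$ commutes with multiplication by $\one\{a_i=a_{i'}\}$. It also commutes with the $\one_\chi$. So the restriction $p$ of $w_{y_0}$ to the set of frames belongs to $\cV(y_0)$. Now apply $A_c$.
\end{proof}

We next attach an arbitrary configuration on the right. Its unlabelled points interact beyond distance $\rho$ with the configurations that generate $\cV(y)$, and this interaction has to be cancelled.

\begin{lemma}\label{seed}
Property $\cB(\eta,\eta)$ holds for some $\eta>0$.
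\end{lemma}

\begin{proof}
Choose an integer $N$ such that $N\rho_*$ exceeds the range of both mixtures. Choose $\eta>0$ such that $\kappa=\sqrt{2\rho\eta}$ satisfies $N\kappa<\delta/10$. Then $\eta<\kappa$ and $\rho-\eta>\rho_*$. Consider the vertical segments
\[
L_k=\{-k(\rho-\eta)\}\times(-k\kappa,k\kappa),\qquad1\le k\le N .
\]
For a field $f$ on one of them that is not a.e.\ zero, let $\low(f)$ be the essential infimum of the heights at which $f\ne0$ for some label.

Let $x$ be a finite subset of the quadrant, and fix colours for all its points in the strip. Let $b$ run over the extensions of this colouring to $x$. Points more than $\rho_*$ to the left of $L_1$ are farther than $\rho$ from $x$. By (F1), $x$ exerts there a field $H_b$ which involves only colours and is the same in both mixtures. For a column $y\subset L_k$, let $\cE(y)$ be the span of the families
\[
\big(e^{-H_b(z)}\one_\chi m_{z,y}\big)_b,
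\]
with $z$ and $\chi$ as in the definition of $\cV(y)$.

\emph{Claim.} There are finite sets $F_k\subset L_k$ such that, if $y\subset L_k\setminus F_k$ and $\mu\in\cV(y)$, the constant family $(\mu)_b$ belongs to $\cE(y)$.

For $k=N$ this is clear, because $H_b(z)=0$. Assume it for $k+1$. The disc of radius $\rho$ around a point $v\in L_k$ cuts the line of $L_{k+1}$ in a chord contained in $L_{k+1}$. Let $F_k$ be the set of $v$ for which the lower end of this chord has height $\low(H_b-H_{b'})$ for some $b,b'$. Let $y\subset L_k\setminus F_k$, and let $a\neq a'$ be assignments on $y$ in one mixture with the same colours. By (F2), $\low(h_a^\circ-h_{a'}^\circ)$ is the height of the lower end of the chord of a point of $y$. Therefore
\begin{equation}\label{distinct}
H_b+h_a^\circ\ \text{ and }\ H_{b'}+h^\circ_{a'}\ \text{ are not a.e.\ equal on $L_{k+1}$, for any }b,b'.
\end{equation}

For a column $z\subset L_{k+1}\setminus F_{k+1}$, let $T_z$ be the link from $z$ to $y$ with nothing in between. For $c\in\Omega(z)$ consider the family
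\begin{equation}\label{family}
\big(e^{-H_b(z,c)}\one_\chi T_ze_c\big)_b .
\end{equation}
Its $(b,a)$ entry is $\one_\chi(a)w_y(a)e^{-(H_b+h^\circ_a)(z,c)}$ if $a$ is in the mixture of $c$, and zero otherwise. By Lemma \ref{char} and \eqref{distinct}, a linear form with coefficients $\alpha(b,a)$ that vanishes on all the families \eqref{family} satisfies $\sum_b\alpha(b,a)=0$ for each $a$. Hence their span contains every constant family.

Write $(\mu)_b$ as a combination of the families \eqref{family}, and apply $\Pi_y$ for each $b$. This fixes $\mu$, and by \eqref{commute} it replaces $e_c$ by $\Pi_ze_c$. The latter vector lies in $\cV(z)$ and is supported on the colouring $\chi'$ of $c$. By induction $(\Pi_ze_c)_b\in\cE(z)$. By \eqref{concat}, the map
\[
(\nu_b)_b\mapsto\big(e^{-H_b(z,\chi')}\one_\chi T_z\one_{\chi'}\nu_b\big)_b
\]
sends $\cE(z)$ into $\cE(y)$. The claim follows.

Now let $y\subset L_1\setminus F_1$. For $a\in\Omega(y)$, let $J_b(a)$ be the sum, over the typings of $x$ with colours $b$ in the mixture of $a$, of their full weight times their full interaction with $(y,a)$. Let $\eps_a=\pm1$ indicate the mixture of $a$. Apply $H_{j-1}$ to $z\cup(y,\chi)\cup x$. Divide by the contribution of the pairs of $z\cup y$ at distance more than $\rho$, which is a common factor by (F1). This gives
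\[
\sum_{b,a}\eps_a\nu_b(a)J_b(a)=0
\]
for the generators $(\nu_b)_b$ of $\cE(y)$, and hence for all its elements. By the claim and Lemma \ref{frames}, we may take $\nu_b=\sum_gp_ge_{g\circ c}$. We obtain
\[
\sum_{\omega=(g,a)}\eps_gp_g\,w(\omega)\,e^{-h_\omega(y,c)}=0
\]
for every probe $(y,c)$ on $L_1\setminus F_1$, where $\omega$ runs over the states on $x$ with the fixed colours in the strip. By Lemma \ref{char}, the sum of $\eps_gp_gw(\omega)$ vanishes over those states whose field is a.e.\ equal on $L_1$ to any given function.

Suppose that two such states have different signatures at a point $v\in x\cap(0,\eta)^2$. By (F3), the contribution of $v$ to the difference of their fields has reach $\rho$. The value of $\low$ for this contribution is
\[
v_2-\sqrt{\rho^2-(\rho-\eta+v_1)^2}\in(-\kappa,\kappa).
\]
The other contributions do not depend on the position of $v$. Given the other points, the two fields can therefore agree a.e.\ on $L_1$ only for $v$ on one circle. By Fubini's theorem, for almost every $x$ the field determines the signatures at all the points of $x\cap(0,\eta)^2$.

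Summing over fields and over the colours of the unlabelled points of the strip, we find that the left side of \eqref{relabel} vanishes for almost every $z\in\cZ(\eta,\eta)$. By Lemma \ref{closure} it vanishes for all of them.
\end{proof}

\subsection{From a square to a half-strip}

Labelled points now serve as a probe that labels a wider layer above them. The weight of the probe is unknown, and it depends on the frame and on the probe. We therefore use a single probe and move it rigidly, which leaves its weight unchanged.

\begin{lemma}\label{widen}
Let $0<2\eta<\delta<\min(\rho-\rho_-,\rho_+-\rho)$ and $0<\ell<\infty$. Then $\cB(\ell,\delta)$ implies $\cB(\ell+\sqrt{\rho\eta},\,\delta-2\eta)$.
\end{lemma}

\begin{proof}
Fix finitely many elements of $\cZ(\ell+\sqrt{\rho\eta},\delta-2\eta)$, and translate them upwards by $\rho+\eta$. Put
\[
P_1=(0,\ell)\times(0,\delta),\qquad P_2=(0,\infty)\times(0,\eta),\qquad P=P_1\cup P_2 .
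\]
All the translated points are farther than $\rho_-$ from $P_1$ and farther than $\rho$ from $P_2$. The labelled ones are at distance less than $\rho_+$ from $P$. Those labelled by $C$ are at distance less than $\sqrt{(\rho-\eta)^2+\rho\eta}<\rho$ from $P$.

\emph{Fields on $P$.} The difference of the fields of two states, on the same or on different configurations of our family, has the form
\[
f(u)=\sum_v\Delta_v(\|u-v\|).
\]
Here the centres $v$ are distinct, and the $\Delta_v$ are non-zero left-continuous functions from $(\rho_-,\infty)$ to $\R^C$. Draw around each $v$ the open disc whose radius is the reach of $\Delta_v$. If no disc meets the open set $P$, then $f=0$ on $P$.

Otherwise, remove from $P$ the finitely many points that lie on two of the circles. What remains is connected and unbounded, so it contains a boundary point $u_0$ of the union of the discs. This point lies on one circle, with centre $v$ say, and outside all the other closed discs. Near $u_0$ we have $f=\Delta_v(\|\cdot-v\|)$, so $f$ is not a.e.\ zero. Moreover, if $O$ is a small disc around $u_0$, then
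\begin{equation}\label{edge}
f(\cdot+\theta)\ \text{ and }\ f(\cdot+\theta')\ \text{ are not a.e.\ equal on $O$, for small }\theta\ne\theta'.
\end{equation}
Indeed, one of the two translated circles has an arc in $O$ lying outside the other closed disc.

By (F3) and the distances found above, the field of a state on $P$ thus determines its colours at the labelled points and its signatures at the points labelled by $C$.

\emph{Choice of the probe.} Let $h_1,\dots,h_n$ be the distinct fields on $P$ of all the states on our configurations. Let $P_i^\tau$ be the set of points of $P_i$ farther than $\tau$ from its complement, and put $P^\tau=P_1^\tau\cup P_2^\tau$. Choose the discs $O$, and then $\tau>0$, so small that $P_1^\tau\ne\emptyset$ and that, for each difference $h_k-h_l$ with $k\ne l$, we have $O\subset P^\tau$ and \eqref{edge} holds for $\|\theta\|,\|\theta'\|<\tau$.

For vectors $\theta_1,\dots,\theta_n$ of norm less than $\tau$ and a permutation $\pi$, put $G_\pi=\sum_kh_{\pi(k)}(\cdot+\theta_k)$. Suppose that $\pi(k)\ne k$ and that the vectors other than $\theta_k$ are fixed. By \eqref{edge}, at most one value of $\theta_k$ gives $G_\pi=G_{\mathrm{id}}$ a.e.\ on $P^\tau$. Drawing the $\theta_k$ independently and uniformly from a finite set of more than $n!$ vectors, we find a choice for which this equality fails for every $\pi\ne\mathrm{id}$. For a probe $y$ in $P^\tau$ with labels in $C$,
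\[
\det\big(e^{-h_l(y+\theta_k)}\big)_{k,l}=\sum_\pi\operatorname{sgn}(\pi)\,e^{-G_\pi(y)} .
\]
Fix a probe $y_0\subset P_1^\tau$ carrying every label. Lemma \ref{char}, applied with the coefficients $\operatorname{sgn}(\pi)e^{-G_\pi(y_0)}$, gives a probe $y\supset y_0$ for which the determinant is not zero.

\emph{Conclusion.} At the points of $y$ outside $P_1^\tau$, replace the label by its colour. This does not change the numbers $h_l(y+\theta_k)$, by (F1). Let $x$ be the point set of one of our configurations, without its labels. Then $(y+\theta_k)\cup x\in\cZ(\ell,\delta)$, so $\cB(\ell,\delta)$ gives
\[
\sum_{\omega=(g,a)\text{ on }x}\eps_g\,p_g\,t^g(y)\,w(\omega)\,e^{-h_\omega(y+\theta_k)}=0,\qquad1\le k\le n .
\]
Put $p'_g=p_gt^g(y)$. These weights are non-negative and not all zero. Since the matrix above is invertible, the sum of $\eps_gp'_gw(\omega)$ vanishes over the states on $x$ with any given field. For each $z$ in our family, $E_{p'}(z)$ is a union of such sets of states. So the left side of \eqref{relabel}, with $p'$ in place of $p$, vanishes on the whole family. The family was arbitrary, and compactness finishes the proof.
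\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
We complete the step from $H_{j-1}$ to $H_j$. By Lemma \ref{seed}, $\cB(\ell,\delta)$ holds for some $\ell>0$ and all small $\delta$. Fix such a $\delta$ and apply Lemma \ref{widen} $N$ times with $\eta=\delta/(4N)$. This gives
\[
\cB\big(\ell+\tfrac12\sqrt{N\rho\delta},\ \delta/2\big).
\]
Letting $N\to\infty$, compactness gives $\cB(\infty,\delta/2)$, with weights $p$ say.

Write $\cZ=\cZ(\infty,\delta/2)$. Elements of $\cZ$ can be placed side by side, beyond the range of one another, and their values of $t^f$ then multiply for every frame $f$. Fix $z_0\in\cZ$ and a frame $g$ with $p_g>0$. For each frame $g'$ such that $t^{g'}\neq t^g$ on $\cZ$, choose $z_{g'}\in\cZ$ where they differ. The function
\[
f\longmapsto t^f(z_0)\prod_{g'}\big(t^f(z_{g'})-t^{g'}(z_{g'})\big)
\]
is a linear combination of functions $f\mapsto t^f(z)$ with $z\in\cZ$. It vanishes at these $g'$ and is a non-zero constant on the other frames. Hence the sum of $\eps_fp_f$ over the frames with $t^f=t^g$ on $\cZ$ is zero. One of these frames, $f$ say, must belong to the other mixture.

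Placing $z_0$ far away and dividing by $t^g(z_0)=t^f(z_0)$ removes the requirement that every label occur. Horizontal translation removes the requirement $u_1>0$. So $H_j$ holds with the identification $f\circ g^{-1}$.

By induction $H_J$ holds, and the $J$-classes are the species. Applied to one labelled point, $H_J$ gives $\beta_a=\beta'_a$. Applied to two labelled points at the same height and at distance $r$, it gives $\gamma_{ab}(r)=\gamma'_{ab}(r)$.
\end{proof}

\section{Strong consistency}\label{strong}

\subsection{Proofs of Corollary \ref{singular} and Theorem \ref{cons}}

The following lemma combines the isolation device of \cite{Morsli} with the coding method of Besag \cite{Besag}. Hard cores are allowed in it.

\begin{lemma}\label{quiet}
Let $M$ be stable with range at most $k$. Given which tiles of $W_n$ are quiet, the contents of their cores are independent with law $\mu_k^M$. Moreover, $N_{n,k}/|W_n|$ converges almost surely to a positive, possibly random, limit.
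\end{lemma}
\begin{proof}
Condition on the marked points outside the cores of the tiles of $W_n$. This determines which tiles are quiet. A quiet core interacts with nothing else, and summing its conditional density over the types gives $\mu_k^M$.

By the ergodic theorem, the proportion of quiet tiles converges to $\zeta$, the conditional probability that a fixed tile is quiet given the events invariant under the tiling lattice. The event $\{\zeta=0\}$ is invariant, so almost surely on this event the fixed tile is not quiet. But this event is determined by the points outside that tile, given which the tile is empty with positive probability. Hence $\zeta>0$ almost surely.
\end{proof}

By Hoeffding's inequality, the true mixture violates \eqref{fit} with probability at most $2e^{-2(k+i)}n^{-2}$ when $k$ is at least its range. By the Borel--Cantelli lemma, almost surely it satisfies \eqref{fit} for all such $k$, all $i$ and all large $n$. In particular
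\begin{equation}\label{lln}
\widehat\mu_{n,k}(A_{k,i})\longrightarrow\mu_k^M(A_{k,i})\qquad\text{a.s.}
\end{equation}

\begin{proof}[Proof of Corollary \ref{singular}]
If the laws are not mutually singular, then \eqref{lln} holds for both mixtures on a common realization. Thus $\mu_k^M=\mu_k^{M'}$ for all large $k$. The empty configuration has mass $1/Z_k$, so $t_M=t_{M'}$ almost everywhere. Theorem \ref{main} shows that $M$ and $M'$ are isomorphic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
By Helly's theorem, every sequence in $\Theta_m$ has a subsequence along which the number of species is constant, the activities converge, and the interaction functions converge pointwise and in $L^1$. The left-continuous version of the limit belongs to $\Theta_m$. Indeed, the pointwise bounds and the stability inequality hold almost everywhere, and they extend as in Lemma \ref{closure}. By stability and dominated convergence, the numbers $\mu_k(A_{k,i})$ converge along the subsequence to those of the limit.

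Let $M\in\Theta_m$. Almost surely, $M$ fits at level $m$ for all large $n$. Then $\widehat M_n\in\Theta_m$, and $\widehat M_n$ satisfies \eqref{fit} for all $k\ge m$. By \eqref{lln} and Lemma \ref{quiet}, every limit point $M'\in\Theta_m$ of $(\widehat M_n)$ has $\mu_k^{M'}=\mu_k^M$ for all $k\ge m$. As above, $M'$ is isomorphic to $M$.
\end{proof}

\subsection{Rates of uniform strong convergence of a kernel-type estimator}

Let $M$ be a stable mixture with a known number $q$ of species and a known bound $R$ on its range. Hard cores are allowed here. If $M\in\Theta$, the number $q$ may instead be taken from $\widehat M_n$. Fix $0<r_1<r_2$ and $\varrho$ with $\max(3R/4,R-r_1)<\varrho<R$. Put
\[
A_{ab}=\frac1{R-\varrho}\int_\varrho^R\varPhi_{ab}(r)\,\dd r,\qquad B=\diag(\beta),\qquad v_i=(AB)^i\one .
\]

\textbf{Condition $\mathcal G$:} The matrix $V$ with rows $v_0,\dots,v_{q-1}$ is invertible.
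\medskip

The determinant of $V$ is a polynomial in $(A,\beta)$. For diagonal $A$ it is a Vandermonde determinant, so the condition fails only on a proper algebraic subset. For $q=2$ it reads $\sum_bA_{1b}\beta_b\neq\sum_bA_{2b}\beta_b$.

\medskip
\textbf{Condition $K(\alpha)$:} The kernel $K$ is Lipschitz with bounded support, $\int K=1$, and $\int s^lK(s)\,\dd s=0$ for integers $1\le l<\alpha$. The bandwidth is $b_n=(n^{-d}\log n)^{1/(2\alpha+1)}$.
\medskip

We use two families of random trees. Fix three coplanar directions at angles $2\pi/3$, and an angle $0<\vartheta\le\pi/36$ with $(r_1+\varrho)\cos\vartheta>R$. A \emph{step} in one of these directions has a length uniform on $(\varrho,R)$ and an orientation uniform within the angle $\vartheta$ of that direction. All choices are independent. For $0\le i,j,l<q$:
\begin{itemize}
\item the \emph{spider} $(i,j,l)$ has three legs of $i$, $j$ and $l$ steps, leaving a root in the three directions;
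\item the \emph{chain} $(i,j,s)$ leaves a root in the first direction with $i$ steps, then one step of prescribed length $s$, then $j$ steps.
\end{itemize}
The root is uniform in the unit ball at the centre of $\Lambda_k$. The integer $k\ge R$ is fixed so large that all these trees lie in $\Lambda_k$ for $s\le r_2+1$.

Projecting on the direction of a leg shows that non-adjacent points are farther apart than $R$, for $s$ in a neighbourhood of $[r_1,r_2]$. The expectations of $t_M$ on the spider and on the chain are therefore the $(i,j)$ entries of
\begin{equation}\label{moments}
H_l=VB\diag(v_l)V^{\top}\qquad\text{and}\qquad P(s)=VB\,\varPhi(s)\,BV^{\top}.
\end{equation}

For a bounded function $\pi$ on $\Lambda_k^m$, let $F_\pi(x)$ be the sum of $\pi$ over the orderings of $x$ if $|x|=m$, and zero otherwise. Then $\int\pi t_M=\mu_k^M(F_\pi)/\mu_k^M(\{\emptyset\})$, which we estimate by
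\begin{equation}\label{ratio}
\widehat\mu_{n,k}(F_\pi)/\widehat\mu_{n,k}(\{\emptyset\}).
\end{equation}
Taking for $\pi$ the densities of the spiders gives $\widehat H_l$. Taking the densities obtained by integrating the laws of the chains against $b_n^{-1}K((s-r)/b_n)\,\dd s$ gives $\widehat P_n(r)$.

We finish by the classical method of simultaneous diagonalization \cite{LRA}. Among $\xi\in\{1,\dots,q^3\}$, choose one that maximizes the smallest distance between the eigenvalues of $\sum_l\xi^l\widehat H_l\widehat H_0^{-1}$. Let the columns of $\widehat V$ be the eigenvectors of this matrix, scaled to have first entry $1$. Let $\widehat B=\diag(\widehat\beta_n)$ be the diagonal part of $\widehat V^{-1}\widehat H_0\widehat V^{-\top}$, and set
\[
\widehat\varPhi_n(r)=(\widehat V\widehat B)^{-1}\,\widehat P_n(r)\,(\widehat V\widehat B)^{-\top}.
\]
The estimators are given arbitrary values when these operations are not defined over the reals.

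\begin{theorem}\label{rate}
Let $d\ge2$ and assume Conditions $\mathcal G$ and $K(\alpha)$. Suppose that the $\varPhi_{ab}$ belong to the H\"older class of order $\alpha>0$ in a neighbourhood of $[r_1,r_2]$. Then, with a suitable naming of the estimated species,
\[
\max_{a,b}\sup_{r_1\le r\le r_2}\big|\widehat\varPhi_{n,ab}(r)-\varPhi_{ab}(r)\big|
=\mathcal O_{a.s.}\Big(\Big(\frac{\log n}{n^d}\Big)^{\alpha/(2\alpha+1)}\Big),
\]
and $\max_a|\widehat\beta_{n,a}-\beta_a|=\mathcal O_{a.s.}((n^{-d}\log n)^{1/2})$.
\end{theorem}

This is the classical uniform rate for a density on the line estimated from $|W_n|$ independent observations. The number of hidden species affects only the constant.

\subsection{Proof of Theorem \ref{rate}}

\begin{proof}
Condition on the set of quiet tiles and use Lemma \ref{quiet}. For the spiders and for the denominator of \eqref{ratio}, we average fixed bounded functions. Hoeffding's inequality and the Borel--Cantelli lemma give
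\[
\widehat H_l-H_l=\mathcal O_{a.s.}\big((n^{-d}\log n)^{1/2}\big).
\]

For the chains, $F_\pi$ is bounded by $c/b_n$, has second moment at most $c/b_n$, and is Lipschitz in $r$ with constant $c/b_n^2$, for some constant $c$. Apply Bernstein's inequality on a grid of mesh $b_n^{2+\alpha}$, which has polynomially many points. Outside an event of probability $\mathcal O(n^{-2})$, we have, uniformly in $r\in[r_1,r_2]$,
\[
|\widehat\mu_{n,k}(F_\pi)-\mu_k^M(F_\pi)|\le c'\Big(\sqrt{\frac{\log n}{N_{n,k}b_n}}+\frac{\log n}{N_{n,k}b_n}+b_n^\alpha\Big).
\]
By \eqref{moments} and Taylor's formula, smoothing $P$ with the kernel changes it by $\mathcal O(b_n^\alpha)$. Since $N_{n,k}$ is almost surely of order $n^d$, we get $\sup_r\|\widehat P_n(r)-P(r)\|=\mathcal O_{a.s.}(b_n^\alpha)$.

By \eqref{moments},
\[
\sum_l\xi^lH_lH_0^{-1}=V\diag\Big(\sum_l\xi^lv_l\Big)V^{-1}.
\]
The columns of $V$ are distinct, so each pair of eigenvalues coincides for at most $q-1$ values of $\xi$. Some $\xi\le q^3$ therefore gives simple eigenvalues, and for large $n$ only such values are selected. The normalized eigenvectors of a matrix with simple real eigenvalues are smooth functions of the matrix, and the first row of $V$ is $\one$. Hence, after a permutation of the species, $\widehat V-V$ and $\widehat B-B$ are $\mathcal O_{a.s.}((n^{-d}\log n)^{1/2})$. The conclusion follows from $\varPhi(r)=(VB)^{-1}P(r)(VB)^{-\top}$.
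\end{proof}

\end{document}
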